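\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curl}{curl}

\title{\bf Admissibility of the Multivariable Feedback Particle Filter\\ without a Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control in the feedback particle filter involves second derivatives of the solution to a weighted Poisson equation. Yang, Laugesen, Mehta and Meyn proved that this control is admissible when the density $p=e^{-\G}$ satisfies $|\nabla\G|^2-2\Delta\G\to\infty$, the Hessian of $\G$ is bounded, and the observation function $h$ lies in $H^1(p)$. This paper removes the Hessian bound. The results are:
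\begin{enumerate}
\item[(i)] The control is admissible if $p$ has a spectral gap, $|\nabla\G|^2-2\Delta\G$ is bounded below, and $h\in L^{8/3}(p)$. In particular, the first of the three conditions above is enough for every measurable $h$ of polynomial growth.
\item[(ii)] The coefficient $2$ is sharp in dimensions $d\ge2$. With any smaller coefficient, admissibility can fail for a smooth bounded $h$.
\item[(iii)] The $H^2(p)$ estimate used in earlier proofs is false in this generality, and for $d\ge2$ the space $L^{8/3}(p)$ cannot be replaced by $L^2(p)$ or $H^1(p)$.
\end{enumerate}
The proof uses the Alt--Caffarelli--Friedman monotonicity formula in place of Bochner's identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

The feedback particle filter was introduced by Yang, Mehta and Meyn \cite{YMM}; see \cite{TM} for a survey. It was extended in \cite{YLMM} to the multivariable model
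\[
\ud X_t=a(X_t)\ud t+\ud B_t,\qquad \ud Z_t=h(X_t)\ud t+\ud W_t .
\]
Here $X_t\in\R^d$, $Z_t\in\R^m$, and $B,W$ are independent standard Wiener processes. One seeks the density $p^*(\cdot,t)$ of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$.

A particle follows the controlled equation
\begin{equation}\label{e:particle}
\ud X^i_t=a(X^i_t)\ud t+\ud B^i_t+u(X^i_t,t)\ud t+\K(X^i_t,t)\ud Z_t .
\end{equation}
Let $p=e^{-\G}$ be its density given $\mathcal Z_t$, and let $\hat h=\int hp\ud x$. The $j$th column of the gain $\K$ is $\nabla\phi_j$, where
\begin{equation}\label{e:bvp}
\nabla\cdot(p\nabla\phi_j)=-(h_j-\hat h_j)p,\qquad \int\phi_j\,p\ud x=0 .
\end{equation}
The drift is
\begin{equation}\label{e:u}
u=-\tfrac12\K(h+\hat h)+\Omega,\qquad \Omega=\tfrac12\sum_{j=1}^m(D^2\phi_j)\nabla\phi_j .
\end{equation}
A spectral gap for $p$ gives $\K\in L^2(p)$. The difficulty is to show that the Wong--Zakai term $\Omega$ is integrable.

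Theorem 2 of \cite{YLMM} does so by proving $\phi_j\in H^2(p)$, assuming $D^2\G\in L^\infty$ and $h\in H^1(p)$. The same two assumptions appear in Laugesen, Mehta, Meyn and Raginsky \cite[Thm.~2.2]{LMMR}, and their higher-order versions in Luo \cite{Luo}. Pathiraja, Reich and Stannat \cite{PRS} treat the complementary question of deriving the spectral gap from the model. Outside filtering, $H^2$ estimates are known when the curvature, here $D^2\G$, is bounded below by a constant \cite{BGL,GP} or by a Kato-class measure \cite{Braun}. They are also known when $|D^2\G|\le\varepsilon|\nabla\G|^2+C_\varepsilon$ for all $\varepsilon>0$ \cite{MPRS}. Each of these conditions restricts how negative $D^2\G$ may be. Uniform estimates for $\nabla\cdot(\psi^2\nabla\phi)=0$ have also been proved when $\psi$ solves a homogeneous elliptic equation and has a fixed zero set or bounded frequency \cite{LM,TTV}. Below, $\psi=\sqrt p$ is only a subsolution, with no doubling property.

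This paper makes the following contributions.

\smallskip\noindent$\bullet$ {\bf Admissibility.}
If $\Delta\sqrt p\ge-\kappa\sqrt p$ and $p$ has spectral gap $\lambda$, then
\[
\int|D^2\phi_j|\,|\nabla\phi_j|\,p\ud x\le\frac{C_d}{\sqrt\kappa}\Big(1+\frac\kappa\lambda\Big)^2\|h_j-\hat h_j\|^2_{L^{8/3}(p)} .
\]
No lower bound on $D^2\G$ and no derivative of $h$ is used.

\smallskip\noindent$\bullet$ {\bf Consistency.}
The identification in \cite[Thm.~1]{YLMM} of the forward equation with the nonlinear filter holds under these hypotheses.

\smallskip\noindent$\bullet$ {\bf Sharpness.}
The power $\frac12$ of $p$ cannot be increased. At this power $\phi_j$ may fail to be in $H^2(p)$, so the theorem does not follow from any $H^2$ estimate. Some integrability of $h$ beyond $L^2(p)$ is needed.

\smallskip
Section~\ref{sec:filter} gives the assumptions and the consistency statement. The main theorem is in Section~\ref{sec:main} and the counterexamples are in Section~\ref{sec:ex}. The two theorems are proved in the Appendix.

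\section{The Filter and its Consistency}\label{sec:filter}

\subsection{Forward equation and admissible inputs}

As in \cite{YLMM}, write $\E[f]=\int f(x)p(x,t)\ud x$. Let $\|\cdot\|_q$ be the norm of $L^q(p)$.

\begin{definition}
The input in \eqref{e:particle} is \emph{admissible} at time $t$ if $u(\cdot,t)$ and $\K(\cdot,t)$ are $\mathcal Z_t$-measurable, $\E[|u|]<\infty$ and $\E[|\K|^2]<\infty$.
\end{definition}

The input \eqref{e:bvp}--\eqref{e:u} is a function of $p(\cdot,t)$, so only integrability is at issue. Put $\mathcal Lf=a\cdot\nabla f+\frac12\Delta f$. Tested against $f\in C_c^2$, the forward equation of \cite[Prop.~1]{YLMM} is
\begin{equation}\label{e:fwd}
\ud\E[f]=\E\big[\mathcal Lf+u\cdot\nabla f+\tfrac12\tr(\K\K^TD^2f)\big]\ud t+\E[\K^T\nabla f]^T\ud Z_t .
\end{equation}
The Kushner--Stratonovich equation, which governs $p^*$, is
\begin{equation}\label{e:ks}
\ud\E[f]=\E[\mathcal Lf]\ud t+\E[(h-\hat h)f]^T(\ud Z_t-\hat h\ud t).
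\end{equation}

\subsection{Consistency}

Fix $t$, and suppose that $p=e^{-\G}$ with $\G\in C^2(\R^d)$. The assumptions of \cite{YLMM} are
\begin{align*}
&\text{A1: } |\nabla\G|^2-2\Delta\G\to\infty\text{ as }|x|\to\infty, &&\text{A2: } h\in L^2(p),\\
&\text{A3: } D^2\G\in L^\infty, &&\text{A4: } \nabla h\in L^2(p).
\end{align*}
We use the following instead.
\begin{enumerate}
\item[(i)] {\bf Assumption B1.} For some $\kappa>0$, $|\nabla\G|^2-2\Delta\G\ge-4\kappa$. Equivalently, $\Delta\sqrt p\ge-\kappa\sqrt p$.
\item[(ii)] {\bf Assumption B2.} For some $\lambda>0$, $\lambda\|\zeta-\E[\zeta]\|_2^2\le\|\nabla\zeta\|_2^2$ for all $\zeta\in H^1(p)$.
\item[(iii)] {\bf Assumption B3.} $h\in L^{8/3}(p)$.
\end{enumerate}
A1 implies B1 by continuity, and it is known to imply B2 (see the proof of \cite[Thm.~2]{YLMM}). A3 also implies B1. Under B2 the density has an exponential moment \cite[\S4.4]{BGL}, so B3 holds for every measurable $h$ of polynomial growth. For such $h$, therefore, \emph{A1 alone implies B1--B3}.

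\begin{theorem}\label{thm:cons}
Under B1--B3 the input \eqref{e:bvp}--\eqref{e:u} is admissible, and for every $f\in C_b^2(\R^d)$,
\begin{equation}\label{e:ident}
\E[\K^T\nabla f]=\E[(h-\hat h)f],\qquad
\E\big[u\cdot\nabla f+\tfrac12\tr(\K\K^TD^2f)\big]=-\hat h^T\E[(h-\hat h)f].
\end{equation}
Hence a solution $p$ of \eqref{e:fwd} that satisfies B1--B3 at each time solves \eqref{e:ks}. If $p(\cdot,0)=p^*(\cdot,0)$ and uniqueness holds for \eqref{e:ks}, then $p=p^*$.
\end{theorem}

The proof is in Appendix~\ref{app:cons}. As in \cite{YLMM}, the hypotheses are placed on the conditional density, and the particle process is taken as given.

\section{Existence, Uniqueness and Admissibility}\label{sec:main}

\subsection{Weak formulation}

Let $H^1(p)$ consist of the functions in $L^2(p)$ with weak gradient in $L^2(p)$. The space $C_c^\infty$ is dense in it. A \emph{weak solution} of \eqref{e:bvp} is a function $\phi_j\in H^1(p)$ with $\E[\phi_j]=0$ and
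\begin{equation}\label{e:weak}
\E[\nabla\phi_j\cdot\nabla\zeta]=\E[(h_j-\hat h_j)\zeta]\qquad\text{for all }\zeta\in H^1(p).
\end{equation}
The form on the left defines a self-adjoint operator $\D=\Delta-\nabla\G\cdot\nabla$ on $L^2(p)$, which generates a Markov semigroup. In these terms \eqref{e:weak} is Poisson's equation $\D\phi_j=-(h_j-\hat h_j)$. By interior regularity, functions in the domain of $\D$ belong to $H^2_{\rm loc}$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Under B1--B3, equation \eqref{e:bvp} has a unique weak solution. It satisfies $\|\nabla\phi_j\|_2^2\le\lambda^{-1}\|h_j-\hat h_j\|_2^2$ and
\begin{equation}\label{e:main}
\E\big[|D^2\phi_j|\,|\nabla\phi_j|\big]+\E\big[|\nabla\G|\,|\nabla\phi_j|^2\big]
\le\frac{C_d}{\sqrt\kappa}\Big(1+\frac\kappa\lambda\Big)^2\|h_j-\hat h_j\|_{8/3}^2 ,
\end{equation}
where $C_d$ depends only on $d$.
\end{theorem}

Existence, uniqueness and the first bound are as in \cite{YLMM,LMMR}. The new assertion is \eqref{e:main}, proved in Appendices~\ref{app:main} and~\ref{app:local}. Its source is the following observation. If $\psi>0$ is subharmonic and $\nabla\cdot(\psi^2\nabla\Phi)=0$, then for every constant $c$ the functions $\psi(\Phi-c)^+$ and $\psi(\Phi-c)^-$ are subharmonic and their product is zero. The monotonicity formula of \cite{ACF} thus applies at every level $c$.

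\begin{corollary}\label{cor:adm}
Under B1--B3 the input is admissible, with $\E[|\K|^2]\le\lambda^{-1}\sum_j\|h_j\|_2^2$ and
\[
\E[|u|]\le\frac1{\sqrt\lambda}\sum_j\|h_j\|_2^2+\frac{C_d}{2\sqrt\kappa}\Big(1+\frac\kappa\lambda\Big)^2\sum_j\|h_j-\hat h_j\|_{8/3}^2 .
\]
\end{corollary}
\begin{proof}
Apply the Cauchy--Schwarz inequality to the first term of $u$ in \eqref{e:u}, and \eqref{e:main} to $\Omega$.
\end{proof}

\begin{remark}
For $h\in H^1(p)\setminus L^{8/3}(p)$, Theorem~\ref{thm:main} does not recover the result of \cite{YLMM}. Proposition~\ref{prop:two} shows that A3 cannot be dropped for all such $h$. When $d\ge2$, the infimum of the exponents that can replace $8/3$ lies in $[2,8/3]$; we do not determine it.
\end{remark}

\subsection{Linear model with a Gaussian mixture prior}

If $a$ and $h$ are linear and the prior is a finite mixture of nondegenerate Gaussians, then so is the posterior. Write such a mixture as $p=\sum_i\psi_i^2$, and put $\psi=\sqrt p$. Convexity of the Euclidean norm gives
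\[
\frac{\Delta\psi}{\psi}\ge\frac{\sum_i\psi_i\Delta\psi_i}{\psi^2}\ge\min_i\frac{\Delta\psi_i}{\psi_i}
\]
(compare \cite{LZ}). So A1 holds, and Theorem~\ref{thm:main} applies.

A3 can fail even here. Take the equal mixture of the centered Gaussians with covariances $\mathrm{diag}(1,2)$ and $\mathrm{diag}(2,1)$. On the line $x_1=x_2$ one finds $\partial_1^2\G=\frac34-\frac1{16}x_1^2$, which is unbounded below.

\section{Sharpness of the Assumptions}\label{sec:ex}

Both examples have $m=1$ and are built in the plane. A product with a standard Gaussian density extends them to every $d\ge2$. Since $\K(h+\hat h)\in L^1(p)$, admissibility is equivalent to $\E[|(D^2\phi)\nabla\phi|]<\infty$.

\subsection{Example 1: The coefficient of the Laplacian}

\begin{proposition}\label{prop:one}
Let $d\ge2$ and $1<\theta\le2$. There are a smooth density satisfying B2 and $|\nabla\G|^2-\theta\Delta\G\to\infty$, and a smooth bounded $h\in H^1(p)$, such that:
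\begin{enumerate}
\item[(i)] if $\theta<2$, the input is not admissible;
\item[(ii)] if $\theta=2$, then $\phi\notin H^2(p)$.
\end{enumerate}
\end{proposition}

The growth condition for one $\theta$ implies it for all smaller positive $\theta$, so (i) covers those as well.

\begin{proof}
Let $A=3/(2-\theta)$ if $\theta<2$, and $A=3$ if $\theta=2$. Put
\[
\delta=e^{-Ax_2^2},\qquad \sigma=(x_1^2+\delta^2)^{1/2},\qquad p=c\,\sigma^\theta e^{-|x|^2/2}.
\]
We have $\Delta\sigma\ge\delta\delta''/\sigma\ge-2A\sigma$ and $x\cdot\nabla\sigma\le\sigma$. Hence
\[
|\nabla\G|^2-\theta\Delta\G=\theta^2p^{-1/\theta}\Delta p^{1/\theta}\ge|x|^2-2A\theta^2-4\theta .
\]
By \cite[Cor.~1.6]{BBCG}, B2 holds if $\G$ is bounded below and $\alpha|\nabla\G|^2-\Delta\G$ exceeds a positive constant outside a compact set, for some $\alpha\in(0,1)$. This applies with $\alpha=1/\theta$.

Set $\xi=x_1/\delta$ and $F(\xi)=\int_0^\xi(1+r^2)^{-\theta/2}\ud r$, and define $\phi=e^{-x_2^2}F(\xi)$ and $h=-\D\phi$. Because $\partial_1(\sigma^\theta\partial_1\phi)=0$,
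\[
h=x_1\partial_1\phi-\partial_2^2\phi+\Big(1+\frac{2A\theta}{1+\xi^2}\Big)x_2\,\partial_2\phi .
\]
In the variables $(\xi,x_2)$, the operator $x_1\partial_1$ becomes $\xi\partial_\xi$, and $\partial_2$ becomes $\partial_2+2Ax_2\xi\partial_\xi$. So $\phi$ and $h$ are finite sums of terms $P(x_2)e^{-x_2^2}H(\xi)$, where $P$ is a polynomial, $H$ is bounded, and $|H'|\le C(1+\xi^2)^{-\theta/2}$.

Each such term is bounded, and so is its derivative in $x_2$ at fixed $x_1$. Its derivative in $x_1$ lies in $L^2(p)$, since
\[
\int\delta^{-2}H'(\xi)^2\sigma^\theta\ud x_1\le C\delta^{\theta-1}\int(1+\xi^2)^{-\theta/2}\ud\xi\le C'.
\]
Thus $\phi,h\in L^\infty\cap H^1(p)$. Both are odd in $x_1$, so $\phi$ is the weak solution for $h$.

On the set $1\le\xi\le2$, the quantities $|\partial_1\phi|$, $|\partial_1^2\phi|$ and $p$ are comparable to $e^{-x_2^2}\delta^{-1}$, $e^{-x_2^2}\delta^{-2}$ and $\delta^\theta e^{-x_2^2/2}$, respectively. Also $|\partial_2\phi\,\partial_1\partial_2\phi|\le C(1+x_2^2)e^{-2x_2^2}\delta^{-1}$. The set has width $\delta$ in the $x_1$ direction. So for some $c'>0$ and $L<\infty$,
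\[
\E[|(D^2\phi)\nabla\phi|]\ge c'\int_L^\infty\delta^{\theta-2}e^{-5x_2^2/2}\ud x_2,\qquad
\E[|D^2\phi|^2]\ge c'\int_L^\infty\delta^{\theta-3}e^{-5x_2^2/2}\ud x_2 .
\]
The first integral diverges when $\theta<2$, and the second when $\theta=2$.
\end{proof}

\subsection{Example 2: Integrability of the observation function}

\begin{proposition}\label{prop:two}
For $d\ge2$ there are a density $p$ and a smooth $h$ satisfying A1, A2 and A4 for which the input is not admissible.
\end{proposition}

\begin{proof}
We make $p$ relatively large on thin wedges. Near the tip of such a wedge, a solution imitates the $r^{1/2}$ singularity of a slit domain.

\emph{Building blocks.} For $j\ge1$ let $R_j=4j+2$ and $g_j=e^{-|x|^2/2}\chi_j$, where $\chi_j=(1-|x|^2/R_j^2)_+^3$. Since $\Delta\chi_j\ge-18R_j^{-2}\chi_j$ and $x\cdot\nabla\chi_j\le0$, we have $\Delta g_j\ge(|x|^2-3)g_j$.

Use polar coordinates $(r,\alpha)$ about $(4j,0)$, with $\alpha=0$ pointing to the origin. Fix a disc $O_j=\{r<r_j\}$, with $r_j\le1$, on which $g_j$ varies by a factor of at most $2$. Let $U_j=O_j\cap\{\cos\alpha<0\}$.

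For an integer $k=k_j$, let $S_j=(r^k\cos k\alpha)^3\omega(r)$ on the wedge $V_j=\{|\alpha|\le\pi/(2k)\}$, and $S_j=0$ elsewhere. Here $\omega\ge0$ is smooth, with $\omega=1$ for $r\le4j$ and $\omega=0$ for $r\ge4j+1$. Then $S_j\in C^2$, and $\Delta S_j\ge6k^2r^{-2}S_j$ for $r<4j$. For large $k$, therefore, $S_j$ is supported in $\{|x|<R_j\}$ and $\Delta S_j\ge|x|^2S_j$ on $\{|x|>2\}$.

\emph{Test functions.} Let $\beta=k/(2k-1)$. Fix a smooth cutoff $\eta(r)$, equal to $1$ near $0$ and to $0$ near $r_j$. On $O_j\setminus V_j$, where $\pi/(2k)<\alpha<2\pi-\pi/(2k)$, put
\[
\varphi_j=g_j^{-1}\eta(r)\,r^\beta\sin\big(\beta(\alpha-\tfrac{\pi}{2k})\big),\qquad f_j=-g_j^{-2}\,\nabla\cdot(g_j^2\nabla\varphi_j).
\]
Extend both by zero. The factor following $\eta(r)$ is harmonic and vanishes on $\partial V_j$. Hence $\varphi_j$ and $f_j$ lie in the $H^1$ closure of $C_c^\infty(O_j\setminus V_j)$, and $\int(f_j^2+|\nabla f_j|^2)g_j^2<C_j^2$ for some $C_j\ge1$ independent of $k$.

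On the other hand, $\int_{U_j}|\nabla\varphi_j|^2g_j^2/r\to\infty$ as $k\to\infty$, because $\beta\downarrow\frac12$. Choose $k$, and then $\rho_j>0$, so that
\begin{equation}\label{e:big}
r_j\int_{U_j}\frac{|\nabla\varphi_j|^2g_j^2}{r+\rho_j}\ud x\ge j^2C_j^2 .
\end{equation}

The functional $\zeta\mapsto\int(\nabla\varphi_j\cdot\nabla\zeta-f_j\zeta)g_j^2$ on $H^1(O_j)$ vanishes whenever $\zeta=0$ on $V_j$. Its norm on the weighted space $H^1(O_j;(g_j+S_j/\delta)^2)$ therefore tends to $0$ with $\delta$. Indeed, unit vectors of these spaces are bounded in $H^1(O_j)$, and their weak limits as $\delta\to0$ vanish on $V_j$. Choose $\delta_j$ so that this norm is less than $\sqrt{\rho_j}$. We may then replace $f_j$ by a nearby function in $C_c^\infty(O_j\setminus V_j)$, preserving both strict inequalities. Finally, choose $\tau_j\in(0,1)$ so that the norm stays below $\sqrt{\rho_j}$ when the integrand is multiplied by $\vartheta^2$, for any function $\vartheta$ with $1\le\vartheta\le1+\tau_j$.

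\emph{The density.} Let $\psi=\sum_j\varepsilon_j(S_j+\delta_jg_j)$ and $p=\psi^2/\int\psi^2$. The terms with index less than $j$ vanish on $O_j$. Choose the $\varepsilon_j>0$ inductively, so small that the series converges in $C_b^2\cap L^2$ and
\[
p=c_j^2\vartheta_j^2(g_j+S_j/\delta_j)^2\quad\text{on }O_j,\qquad 1\le\vartheta_j\le1+\tau_j,
\]
with constants $c_j>0$. Then $\psi>0$ everywhere, and $\Delta\psi\ge(|x|^2-3)\psi$ for $|x|>2$. So A1 holds, and with it B2.

\emph{Conclusion.} Let $Th$ be the weak solution for $h$. Define seminorms by
\[
Q_j(\phi)^2=r_j\int_{U_j}\frac{|\nabla\phi|^2p}{r+\rho_j}\ud x.
\]
Let $\zeta$ be $(\varphi_j-Tf_j)/c_j$ minus its mean. By \eqref{e:weak} and the choice of $\delta_j$ and $\tau_j$, we have $\|\nabla\zeta\|_2^2\le\sqrt{\rho_j}\,\|\zeta\|_{H^1(p)}$. Thus $Q_j(\zeta)^2\le1+1/\lambda$. Together with \eqref{e:big} this gives
\[
Q_j(Tf_j/c_j)\ge jC_j-(1+1/\lambda)^{1/2},\qquad \|f_j/c_j\|_{H^1(p)}\le2C_j .
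\]
By the uniform boundedness principle, some $h$ in the closed span of the $f_j$ in $H^1(p)$ has $\sup_jQ_j(Th)=\infty$. This $h$ is smooth, since the supports of the $f_j$ are disjoint and locally finite.

Let $\phi=Th$ and $F=|\nabla\phi|^2\in W^{1,1}_{\rm loc}$. Integration by parts in $r$ against $r(1-r/r_j)$ gives $\int_{U_j}F/r\le\int_{U_j}(|\nabla F|+2F/r_j)$. On $U_j$ the density varies by a factor of at most $16$. Hence $Q_j(\phi)^2\le32\,\E[|\nabla F|+F]$ for every $j$. It follows that $\E[|\nabla F|]=\infty$, and $\nabla F=2(D^2\phi)\nabla\phi$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Admissibility is Corollary~\ref{cor:adm}, and the first identity in \eqref{e:ident} is \eqref{e:weak}. The second is the weak form of the calculation in \cite{YLMM}. Let $\eta$ be a smooth cutoff equal to $1$ near $0$, and take $\zeta=\eta(x/L)\,\nabla\phi_j\cdot\nabla f$ in \eqref{e:weak}. By \eqref{e:main} and dominated convergence we may let $L\to\infty$, to obtain
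\[
\E\big[(D^2\phi_j)\nabla\phi_j\cdot\nabla f+(D^2f)\nabla\phi_j\cdot\nabla\phi_j\big]=\E\big[(h_j-\hat h_j)\nabla\phi_j\cdot\nabla f\big].
\]
Sum over $j$ and use \eqref{e:u}. The left side of the second identity becomes
\[
\E\big[(\tfrac12(h-\hat h)-\tfrac12(h+\hat h))^T\K^T\nabla f\big]=-\hat h^T\E[\K^T\nabla f],
\]
as required. Inserting \eqref{e:ident} in \eqref{e:fwd} gives \eqref{e:ks}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We drop the index $j$. From here on, $\lesssim$ and $\asymp$ hide constants that depend only on $d$, and $\avg$ denotes a Lebesgue average. Put
\[
\psi=\sqrt p,\qquad n=d+1,\qquad s=1+1/n .
\]
Note that $1<s<2$ and $(n-1)s<n$. Points of $\R^n$ are written $z=(x,y)$. The ball $B_r(x)$ lies in $\R^d$ and the ball $B_r(z)$ lies in $\R^n$.

\medskip\noindent{\bf (i) Reduction.}
Existence, uniqueness and the gradient bound follow from B2 and the Riesz representation theorem. The operator $e^{\tau\D}-\E$ has norm at most $e^{-\lambda\tau}$ on $L^2(p)$ and at most $2$ on $L^\infty$. By interpolation its norm on $L^{8/3}(p)$ is at most $2^{1/4}e^{-3\lambda\tau/4}$. Since $\phi=\int_0^\infty e^{\tau\D}(h-\hat h)\ud\tau$, we get $\|\phi\|_{8/3}\le2\lambda^{-1}\|h-\hat h\|_{8/3}$.

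It therefore suffices to prove the following, for which only B1 is used. If $f\in L^{8/3}(p)$ and $\phi=(\kappa-\D)^{-1}f$, then
\begin{equation}\label{e:res}
\E\big[|D^2\phi||\nabla\phi|\big]+\E\big[|\nabla\G||\nabla\phi|^2\big]\lesssim\kappa^{-1/2}\|f\|_{8/3}^2 .
\end{equation}
The dilation $x\mapsto\sqrt\kappa\,x$ reduces \eqref{e:res} to the case $\kappa=1$. So assume $\Delta\psi\ge-\psi$.

\medskip\noindent{\bf (ii) A weight.}
The function $e^{-y}\psi(x)$ is subharmonic on $\R^n$, so $\psi(x)\lesssim\avg_{B_1(x)}\psi$. In particular $\psi\to0$ at infinity. Let $N(x)=\sup_{r\ge1}\avg_{B_r(x)}\psi$. Then $N(x)\asymp N(x')$ for $|x-x'|\le1$, and
\begin{equation}\label{e:N}
\avg_{B_r(x)}\psi\lesssim N(x)\quad\text{for all }r>0,\qquad \int N^2\ud x\lesssim1 .
\end{equation}
The last bound is the Hardy--Littlewood maximal theorem. Define
\[
E(x)=\{x':\tfrac18\psi(x)<\psi(x')<8\psi(x)\},\qquad
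m_r(x)=\Big(\avg_{B_r(x)}|\nabla\psi|^s1_{E(x)}\Big)^{1/s},
\]
\[
\Theta(x)=\psi(x)+\sup_{r>0}m_r(x).
\]
Letting $r\to0$ shows that $\Theta\ge|\nabla\psi|$. We shall also need
\begin{equation}\label{e:cacc}
m_r(x)^2\lesssim(1+r^{-2})\,\psi(x)\avg_{B_{2r}(x)}\psi .
\end{equation}
To see this, let $\delta=8\psi(x)$ and $Q(\tau)=\int_0^\tau\min(\tau',\delta)\ud\tau'\le\delta\tau$. Let $\eta$ be a standard cutoff for $B_r(x)\subset B_{2r}(x)$. Testing $\Delta\psi\ge-\psi$ with $\eta\min(\psi,\delta)$ gives
\[
\int_{\{\psi<\delta\}}\eta|\nabla\psi|^2\le\delta\int\eta\psi+\int Q(\psi)\Delta\eta\le\delta\int(\eta+|\Delta\eta|)\psi .
\]
Since $s<2$, H\"older's inequality yields \eqref{e:cacc}.

We will prove the two estimates
\begin{align}
\int|D^2\phi|^2\,\frac{\psi^3}{\Theta}\ud x&\lesssim\|\D\phi\|_2^2+\int|\nabla\phi|^2\psi\,\Theta\ud x,\label{e:hess}\\
\int|\nabla\phi|^2\psi\,\Theta\ud x&\lesssim\|f\|_{8/3}^2 .\label{e:grad}
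\end{align}
They imply \eqref{e:res} by the Cauchy--Schwarz inequality, because $\|\D\phi\|_2\le\|f\|_2$ and $|\nabla\G|p=2\psi|\nabla\psi|\le2\psi\Theta$.

\medskip\noindent{\bf (iii) Proof of \eqref{e:hess}.}
We use two theorems on Muckenhoupt weights, due to Coifman--Rochberg and Coifman--Fefferman; see \cite[Ch.~7]{Duo}. Let $M$ be the centered maximal operator. First, if $g\not\equiv0$ and $Mg<\infty$ a.e., then $(Mg)^{1/s}$ is an $A_1$ weight with constant depending only on $d$ and $s$. Second, the Riesz transforms are bounded on $L^2(w)$ for $w\in A_2$, with norm controlled by $d$ and the $A_2$ constant.

For $\tau\in2^{\mathbb Z}$ let $O_\tau=\{\tau/2<\psi<4\tau\}$, a bounded open set. Put
\[
\Theta_\tau=\tau+\big(M(|\nabla\psi|^s1_{O_\tau})\big)^{1/s}.
\]
Then $\Theta_\tau\in A_1$, and so $1/\Theta_\tau\in A_2$, with constants depending only on $d$. For $x\in O_\tau$ we have $O_\tau\subset E(x)$. Hence
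\[
\max(\tau,|\nabla\psi|)\le\Theta_\tau\le2\Theta\quad\text{on }O_\tau .
\]
Fix $\chi\in C_c^\infty((\frac12,4))$ with $\chi=1$ on $[1,2]$. The field $F=\chi(\psi/\tau)\nabla\phi$ is in $H^1$ and has compact support. Since $\Delta\phi=\D\phi-2\psi^{-1}\nabla\psi\cdot\nabla\phi$,
\[
|\nabla\cdot F|+|\curl F|\lesssim\big(|\D\phi|+\tau^{-1}|\nabla\psi||\nabla\phi|\big)1_{O_\tau},
\]
where $\curl F=(\partial_kF_l-\partial_lF_k)_{k,l}$. Each entry of $\nabla F$ is a sum of second-order Riesz transforms of $\nabla\cdot F$ and the entries of $\curl F$. Therefore
\[
\int_{\{\tau\le\psi<2\tau\}}|D^2\phi|^2\frac{\psi^3}\Theta
\lesssim\tau^3\int\frac{|\nabla F|^2}{\Theta_\tau}
\lesssim\int_{O_\tau}\big(|\D\phi|^2\psi^2+|\nabla\phi|^2\psi|\nabla\psi|\big).
\]
The sets $O_\tau$ have bounded overlap, so summing over $\tau$ proves \eqref{e:hess}.

\medskip\noindent{\bf (iv) Proof of \eqref{e:grad}.}
This rests on a local estimate, proved in Appendix~\ref{app:local}.

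\begin{lemma}\label{lem:local}
Let $0<R\le1/100$ and $z_0\in\R^n$. If $\Phi\ge0$ is a $C^2$ solution of $\nabla\cdot(e^{-2y}\psi^2\nabla\Phi)=0$ in $B_{100R}(z_0)$, then
\[
\int_{B_R(z_0)}|\nabla\Phi|^2\psi\,\Theta\ud z\lesssim R^{-3}\int_{B_{100R}(z_0)}\Phi^2\psi^{3/2}N^{1/2}\ud z .
\]
\end{lemma}

The weight $\Theta$ does not depend on $f$, so by linearity we may assume $f\ge0$. We use the classical extension by a subordinated semigroup \cite{Stein}. Let $A=(1-\D)^{1/2}$, and put $\Phi(\cdot,y)=e^{y}e^{-yA}f$ for $y>0$. By the subordination formula, $e^ye^{-yA}$ is an average of the operators $e^{\tau\D}$ against a probability measure. Thus $\Phi\ge0$ and $\|\Phi(\cdot,y)\|_{8/3}\le\|f\|_{8/3}$.

The spectral theorem gives $\partial_y^2\Phi-2\partial_y\Phi+\D\Phi=0$. This is the equation of Lemma~\ref{lem:local}, in the weak sense, on $\{y>0\}$. Since $\psi$ is positive and $C^2$, elliptic regularity gives $\Phi\in C^2$. Moreover,
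\begin{equation}\label{e:rep}
\phi=A^{-2}f=\int_0^\infty ye^{-y}\Phi(\cdot,y)\ud y ,
\end{equation}
and the integral converges in $H^1(p)$.

H\"older's inequality and \eqref{e:N} give, for every $y>0$,
\[
\int\Phi^2\psi^{3/2}N^{1/2}\ud x\le\Big(\int\Phi^{8/3}\psi^2\ud x\Big)^{3/4}\Big(\int N^2\ud x\Big)^{1/4}\lesssim\|f\|_{8/3}^2 .
\]
This is where the exponent $8/3$ enters. Let $I(y)^2=\int|\nabla_x\Phi(x,y)|^2\psi\,\Theta\ud x$, and suppose $0<L\le\min(Y,1)$. Apply Lemma~\ref{lem:local} with $R=L/200$, and integrate over $z_0\in\R^d\times[Y,Y+L]$. The result is
\[
\int_Y^{Y+L}I(y)^2\ud y\lesssim L^{-2}\|f\|_{8/3}^2,\qquad\text{hence}\qquad
\int_Y^{Y+L}I(y)\ud y\lesssim L^{-1/2}\|f\|_{8/3}.
\]
Use this on the intervals $[2^{-k},2^{1-k}]$ and $[k,k+1]$, for $k\ge1$. By \eqref{e:rep} and Minkowski's inequality,
\[
\Big(\int|\nabla\phi|^2\psi\,\Theta\Big)^{1/2}\le\int_0^\infty ye^{-y}I(y)\ud y
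\lesssim\sum_{k\ge1}\big(2^{-k/2}+ke^{-k}\big)\|f\|_{8/3}.
\]
This proves \eqref{e:grad}, and with it the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We use the theorem of Alt, Caffarelli and Friedman \cite{ACF} in the following form \cite[\S2.2]{PSU}. Let $w$ be continuous on the closed unit ball of $\R^n$, $n\ge2$. Suppose that $w(0)=0$ and that $w^+$ and $w^-$ are subharmonic. Then for $r\le\frac12$,
\begin{equation}\label{e:acf}
\frac1{r^4}\int_{B_r}\frac{|\nabla w^+|^2}{|z|^{n-2}}\ud z\int_{B_r}\frac{|\nabla w^-|^2}{|z|^{n-2}}\ud z\le C_n\|w^+\|^2_{L^2(B_1)}\|w^-\|^2_{L^2(B_1)} .
\end{equation}
The next consequence is a growth estimate of Friedland--Hayman type \cite{FH}. A proof is included for completeness.

\begin{lemma}\label{lem:two}
Let $w$ be continuous on $\overline{B_L(z)}\subset\R^n$, with $w^\pm$ subharmonic. Then
$P(r)=r^{-2}\sup_{B_r(z)}w^+\,\sup_{B_r(z)}w^-$ satisfies $P(r)\lesssim P(L)$ for $0<r\le L$.
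\end{lemma}

\begin{proof}
The claim is trivial if $r\ge L/4$ or if $w$ has no zero in $B_r(z)$. Otherwise let $z^*$ be such a zero. Then $B_r(z)\subset B_{2r}(z^*)$ and $B_{L/2}(z^*)\subset B_L(z)$. So we may assume $z=0$, $w(0)=0$ and $L=1$.

Let $r\le\frac14$. Suppose that one of the sets $\{w>0\}$, $\{w<0\}$ fills at most a fraction $2^{-n-2}$ of $B_{2r}$. By the mean value inequality, the supremum of the corresponding part of $w$ on $B_r$ is at most a quarter of its supremum on $B_{2r}$. Thus $P(r)\le P(2r)$.

Otherwise each of $w^\pm$ vanishes on a fixed fraction of $B_{2r}$. The mean value and Poincar\'e inequalities then give $\sup_{B_r}(w^\pm)^2\lesssim r^{2-n}\int_{B_{2r}}|\nabla w^\pm|^2$. By \eqref{e:acf}, $P(r)\le CP(1)$ with $C=C(n)$.

In both cases $P(r)\le\max(P(2r),CP(1))$. Iterate, and use $P(r)\le16P(1)$ for $r\ge\frac14$.
\end{proof}

We turn to Lemma~\ref{lem:local}. Write $z_0=(x_0,y_0)$, $B_r=B_r(z_0)$, $N_0=N(x_0)$ and $\Psi=e^{y_0-y}\psi(x)$. On $B_{100R}$ we have $\Psi\asymp\psi\lesssim N_0\asymp N$ and $\Delta\Psi\ge0$. For a constant $c$ let $w_c=\Psi(\Phi-c)$. The equation for $\Phi$ gives
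\[
\Delta w_c=(\Delta\Psi/\Psi)\,w_c ,
\]
so $w_c^+$ and $w_c^-$ are subharmonic. Define
\[
v=w_1^+,\qquad b=\sup_{B_{50R}}v,\qquad \gamma=\frac{\sqrt{bN_0}}R,
\]
\[
S=B_R\cap\{4\le\Phi<8\},\qquad \ud\nu=1_S\,\Psi|\nabla\Phi|^2\ud z .
\]
We shall show that
\begin{equation}\label{e:goal}
\int\Theta\ud\nu\lesssim\gamma\,b\,R^{n-2}=R^{n-3}N_0^{1/2}b^{3/2}.
\end{equation}
This implies the lemma. Indeed, $b^{3/2}\lesssim R^{-n}\int_{B_{100R}}v^{3/2}$ by subharmonicity. So \eqref{e:goal}, applied to $\Phi/\tau$, gives
\[
\int_{B_R\cap\{4\tau\le\Phi<8\tau\}}|\nabla\Phi|^2\psi\,\Theta\lesssim R^{-3}N_0^{1/2}\int_{B_{100R}}\psi^{3/2}\,\tau^{1/2}\big((\Phi-\tau)^+\big)^{3/2}.
\]
Now sum over $\tau\in2^{\mathbb Z}$, using $\sum_{\tau<\Phi}\tau^{1/2}\lesssim\Phi^{1/2}$ and the fact that $\nabla\Phi=0$ where $\Phi=0$.

In proving \eqref{e:goal} we may assume $b>0$, since otherwise $S$ is empty.

\medskip\noindent{\bf Step 1: Two-phase bounds.}
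For $c\ge1$ we have $w_c^+\le b$ and $w_c^-\le c\Psi\lesssim cN_0$ on $B_{50R}$. The second bound uses $\Phi\ge0$. Lemma~\ref{lem:two} yields
\begin{equation}\label{e:T}
\sup_{B_r(z)}w_c^+\;\sup_{B_r(z)}w_c^-\lesssim c\,\gamma^2r^2\qquad(z\in B_{2R},\ r\le40R,\ c\ge1).
\end{equation}
Taking $c=\Phi(z)$ and letting $r\to0$ gives
\begin{equation}\label{e:P}
\Psi^2|\nabla\Phi|^2\lesssim\gamma^2\Phi\qquad\text{on }B_{2R}\cap\{\Phi\ge1\}.
\end{equation}

Next, for $z\in B_R$ and $r\le20R$,
\begin{equation}\label{e:L}
\nu(B_r(z))\lesssim r^{n-2}\int_4^8\min\Big(\sup_{B_{2r}(z)}w_c^+,\ \sup_{B_{2r}(z)}w_c^-\Big)\ud c .
\end{equation}
To prove this, let $F(\xi)=\int_4^8(\xi-c)^{\pm}\ud c$, where for each $c$ the sign is one that attains the minimum. Whatever the signs, $F\ge0$, $F\in C^{1,1}$ and $F''=1_{(4,8)}$. By the equation for $\Phi$, almost everywhere
\[
\Delta\big(\Psi F(\Phi)\big)=F(\Phi)\Delta\Psi+\Psi F''(\Phi)|\nabla\Phi|^2\ge1_S\Psi|\nabla\Phi|^2 .
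\]
Testing with a cutoff for $B_r(z)\subset B_{2r}(z)$ gives \eqref{e:L}. In particular,
\begin{equation}\label{e:mass}
\nu(S)\lesssim R^{n-2}\min(b,N_0).
\end{equation}

\medskip\noindent{\bf Step 2: The set where $\Delta v$ concentrates.}
Let $\mu$ be the nonnegative measure $\Delta v$ restricted to $B_{5R}$. Testing with a cutoff gives
\[
\mu(\R^n)\lesssim bR^{n-2},\qquad \mu(B_r(z))\lesssim r^{n-2}\sup_{B_{2r}(z)}v\quad(z\in B_R,\ r\le4R).
\]
For $z\in S$ let $\Lambda(z)=\sup_{0<r\le4R}r^{1-n}\mu(B_r(z))$. It is finite, because $v$ is $C^2$ near $z$. We claim that for all $\ell>0$,
\begin{equation}\label{e:weaktype}
\nu\{\Lambda>\ell\}\lesssim(\gamma/\ell)^{3/2}\,bR^{n-2}.
\end{equation}

Suppose $z\in S$, $r\le4R$ and $\mu(B_r(z))>\ell r^{n-1}$. Then $v(z')\gtrsim\ell r$ at some $z'\in B_{2r}(z)$. Let $c_0=\Phi(z')>1$ and $q(c)=\min(1,|c-c_0|)$. For $c\in[4,8]$ we have $c_0-1\le|c-c_0|+7$, so
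\[
|w_c(z')|=v(z')\frac{|c-c_0|}{c_0-1}\gtrsim\ell r\,q(c).
\]
This bounds the larger of the two numbers $\sup_{B_{10r}(z)}w_c^\pm$ from below. By \eqref{e:T}, the smaller one is then $\lesssim\gamma^2r/(\ell q(c))$. It is also $\lesssim\gamma r$, again by \eqref{e:T}. Taking the geometric mean, it is $\lesssim\gamma^{3/2}\ell^{-1/2}r\,q(c)^{-1/2}$. Since $\int_4^8q^{-1/2}\ud c\le8$, inequality \eqref{e:L} gives
\[
\nu(B_{5r}(z))\lesssim\gamma^{3/2}\ell^{-1/2}r^{n-1}\le(\gamma/\ell)^{3/2}\mu(B_r(z)).
\]
The Vitali covering lemma now gives \eqref{e:weaktype}.

Set $\ell_0=\gamma+b/R$. By \eqref{e:mass} and $\min(b,N_0)\le\gamma R$, we have $\ell_0\nu(S)\lesssim\gamma bR^{n-2}$. Integrating \eqref{e:weaktype} over $\ell>\ell_0$, we conclude that
\begin{equation}\label{e:Lam}
\int(\ell_0+\Lambda)\ud\nu\lesssim\gamma\,bR^{n-2}.
\end{equation}

\medskip\noindent{\bf Step 3: A pointwise bound for $\Theta$.}
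Let $\ell\ge\ell_0$ and $S_\ell=\{z\in S:\Lambda(z)\le\ell\}$. Fix $z=(x,y)\in S_\ell$, and write $\delta=\Psi(z)$. Then $3\delta\le v(z)\le7\delta$, and in particular $\delta\le b$.

For $r\le4R$, Jensen's formula gives
\[
\avg_{\partial B_r(z)}v=v(z)+c_n\int_0^r\tau^{1-n}\mu(B_\tau(z))\ud\tau\le7\delta+c_n\ell r.
\]
Also $w_3^+(z)\ge\delta$ and $2\Psi=w_1-w_3\le v+w_3^-$. The mean value inequality, together with \eqref{e:T} and $\gamma\le\ell$, therefore gives for $r\le2R$
\begin{equation}\label{e:G}
\sup_{B_r(z)}v\lesssim\delta+\ell r,\qquad
\sup_{B_r(z)}w_3^-\lesssim\frac{\ell^2r^2}\delta,\qquad
\sup_{B_r(z)}\Psi\lesssim\delta+\frac{\ell^2r^2}\delta .
\end{equation}

Let $\rho=\rho(z)=\varepsilon\Psi(z)/\ell$. The number $\varepsilon\in(0,1)$ is chosen small in terms of the constants in \eqref{e:G}, so it depends only on $d$. Note that $\rho\le b/\ell_0\le R$. We claim that
\begin{equation}\label{e:point}
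\Theta(x)\lesssim\ell+J_\ell(z),\qquad\text{where}\quad J_\ell(z)=\int_{B_{\rho(z)}(z)}|z-\zeta|^{1-n}\ud\mu(\zeta).
\end{equation}
We have $\psi(x)\lesssim b\le\ell$. It remains to bound $m_r(x)$, which we do in three ranges.

\emph{Case $r\ge R$.} By \eqref{e:cacc} and \eqref{e:N}, $m_r(x)^2\lesssim R^{-2}bN_0\le\ell^2$.

\emph{Case $\rho/4\le r<R$.} By \eqref{e:cacc} and the last bound in \eqref{e:G}, $m_r(x)^2\lesssim\delta^2/r^2+\ell^2\lesssim\ell^2$.

\emph{Case $r<\rho/4$.} Consider $z'=(x',y')$ with $x'\in B_r(x)\cap E(x)$ and $|y'-y|<r$. Then $z'\in B_{2r}(z)\subset B_{\rho/2}(z)$ and $\Psi(z')\asymp\delta$. By \eqref{e:G}, $w_3^-(z')\le C\varepsilon^2\delta$ and $v(z')\le C\delta$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ it follows that $2\le\Phi(z')\lesssim1$. At $z'$ we have $\nabla v=(\Phi-1)\nabla\Psi+\Psi\nabla\Phi$, so \eqref{e:P} gives
\[
|\nabla\psi(x')|\lesssim|\nabla v(z')|+\gamma .
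\]
On $B_\rho(z)$, the function $v$ is the difference of a harmonic function with values in $[0,C\delta]$ and the Green potential of $\mu$. The gradient of the Green function of a ball is $\lesssim|z'-\zeta|^{1-n}$. Hence, for a.e.\ $z'\in B_{\rho/2}(z)$,
\[
|\nabla v(z')|\lesssim\frac\delta\rho+\int_{B_\rho(z)}|z'-\zeta|^{1-n}\ud\mu(\zeta).
\]
Because $(n-1)s<n$, the $L^s$ average of $|z'-\zeta|^{1-n}$ over $z'\in B_{2r}(z)$ is $\lesssim|z-\zeta|^{1-n}$. Minkowski's inequality gives $m_r(x)\lesssim\ell+J_\ell(z)$. This proves \eqref{e:point}.

\medskip\noindent{\bf Step 4: Summation.}
Fix $\zeta\in\R^n$, and let $\Sigma=\{z\in S_\ell:|z-\zeta|<\rho(z)\}$. The values of $\Psi$ on $\Sigma$ are all comparable. Indeed, let $z,z'\in\Sigma$ with $\Psi(z)\le\Psi(z')$. Then $|z-z'|<2\rho(z')\le2R$, and the first bound in \eqref{e:G} gives
\[
3\Psi(z')\le v(z')\le C\big(\Psi(z)+2\varepsilon\Psi(z')\big).
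\]
If $\varepsilon\le1/C$, this implies $\Psi(z')\le C\Psi(z)$.

So if $\Sigma$ is nonempty, there is $\delta_\zeta>0$ such that $\Psi\asymp\delta_\zeta$ and $|z-\zeta|\lesssim\delta_\zeta/\ell$ on $\Sigma$. By \eqref{e:P}, $\ud\nu\lesssim\gamma^2\Psi^{-1}\ud z$. Hence
\[
\int_\Sigma|z-\zeta|^{1-n}\ud\nu(z)\lesssim\frac{\gamma^2}{\delta_\zeta}\cdot\frac{\delta_\zeta}\ell=\frac{\gamma^2}\ell .
\]
Integrating in $\zeta$ against $\mu$ gives $\int_{S_\ell}J_\ell\ud\nu\lesssim\gamma^2\ell^{-1}bR^{n-2}$.

Finally, at each $z\in S$ apply \eqref{e:point} with the least $\ell\in\{2^k\ell_0:k\ge0\}$ for which $\Lambda(z)\le\ell$. This $\ell$ is at most $\ell_0+2\Lambda(z)$. Using \eqref{e:Lam} and $\gamma\le\ell_0$,
\[
\int\Theta\ud\nu\lesssim\int(\ell_0+\Lambda)\ud\nu+\sum_{k\ge0}\frac{\gamma^2\,bR^{n-2}}{2^k\ell_0}\lesssim\gamma\,bR^{n-2}.
\]
This is \eqref{e:goal}. \qed

\end{document}
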